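# FIRMLY COPOSITIVE PLUS OPERATORS AND GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Gowda and Seidman extended Lemke's theorem to thin cones in Hilbert space, assuming a weakly lower semicontinuous quadratic form and a nondegeneracy condition on the constant term. We extend their theorem to arbitrary closed convex cones. If the operator is *firmly copositive plus* and its form is weakly lower semicontinuous on the cone, then the solution set is nonempty and weakly compact whenever the constant term is interior to the set of feasible constant terms. These assumptions follow from theirs. We also prove a converse for cones of dimension at least three. The two assumptions on the operator hold *if and only if* interior feasibility implies solvability on every closed convex subcone and for every operator with the same symmetric part.

Key Words: Linear complementarity problems, copositive plus, thin cone, weak lower semicontinuity.

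## 1 Introduction

Lemke [14] proved that a feasible linear complementarity problem with a copositive plus matrix has a solution. Existence results of this kind in infinite dimensions are due to, among others, Borwein [4], Gowda [11], Gowda and Seidman [13], and Goeleven [10].

Let $\mathcal H$ be a real Hilbert space, $\mathcal K\subset\mathcal H$ a closed convex cone, $T$ a bounded linear operator and $q\in\mathcal H$. Put $\mathcal K^*=\{w:\langle w,k\rangle\ge0\text{ for all }k\in\mathcal K\}$. The problem $GLCP(T,\mathcal K,q)$ asks for an $x$ with
$$x\in\mathcal K,\qquad Tx+q\in\mathcal K^*,\qquad\langle Tx+q,x\rangle=0.$$
It is *feasible* if the first two conditions can be met, that is, if $q$ lies in
$$\mathcal F(T,\mathcal K):=\mathcal K^*-T(\mathcal K).$$
The main theorem of Gowda and Seidman [13, Theorem 4.1] gives a feasible problem a nonempty weakly compact solution set under four hypotheses:

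- (G1) $T$ is copositive plus on $\mathcal K$;
- (G2) $\langle Tx,x\rangle$ is weakly lower semicontinuous on $\mathcal K$;
- (G3) $\mathcal K$ is *thin*: it is separable, and $0$ is not a weak limit point of its unit vectors;
- (G4) no nonzero $k\in\mathcal K$ has $Tk\in\mathcal K^*$ and $\langle Tk,k\rangle=\langle q,k\rangle=0$.

Thinness excludes the positive cones of $\ell_2$ and $L^2$. For monotone $T$ it can be avoided when $q\in\operatorname{int}\mathcal F(T,\mathcal K)$, by the range theory of maximal monotone operators (Brézis and Haraux [5]; see also [4] and McLinden [15]). The extensions to nonmonotone copositive operators known to us keep a compactness assumption, which prevents normalized approximate solutions from tending weakly to zero. This applies to [10, 11] and to the recession method of Adly, Goeleven and Théra [1], which builds on Baiocchi, Gastaldi and Tomarelli [2].

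Our existence theorem needs neither monotonicity nor an assumption of that kind. We replace (G1) and (G3) by one weaker condition: a copositive $T$ should be coercive on each convex subcone on which $T+T^*$, tested against $\mathcal K$, is bounded below. We replace feasibility and (G4) by $q\in\operatorname{int}\mathcal F(T,\mathcal K)$, which is equivalent to them under (G1)–(G3). The theorem contains that of [13] and the linear monotone case. It also covers all copositive plus compact perturbations of monotone operators, and all operators satisfying (G1) and (G2) on a cone with interior.

Like (G1)–(G3), our hypotheses pass to subcones and ignore the skew part of $T$. We show that, for cones of dimension at least three, they are the weakest hypotheses with these two properties under which interior feasibility implies solvability. The closest earlier converse is that of Ernst and Théra [7], for variational inequalities on bounded sets.

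Sec. 3 contains an a priori estimate, and Sec. 4 derives existence from it. Examples and a perturbation theorem follow in Secs. 5 and 6. The converse is proved in Sec. 7. Sec. 8 treats reflexive spaces and lists open problems.

## 2 Preliminaries

We write
$$A=\tfrac12(T+T^*),\qquad Q(x)=\langle Tx,x\rangle,\qquad\mathcal K[r]=\{k\in\mathcal K:\|k\|\le r\},$$
and $(f\otimes g)x=\langle g,x\rangle f$. The function
$$\sigma(w)=\max\{\langle w,k\rangle:k\in\mathcal K[1]\}$$
is sublinear and satisfies $0\le\sigma(w)\le\|w\|$. Moreover $w\in\mathcal K^*$ exactly when $\sigma(-w)=0$.

The term *weak-lsc* means weakly sequentially lower semicontinuous. On weakly compact sets this agrees with the topological notion, by the Eberlein–Šmulian theorem.

The operator $T$ is *copositive* on $\mathcal K$ if $Q\ge0$ there. It is *copositive plus* if, in addition, $k\in\mathcal K$ and $Q(k)=0$ imply $Ak\perp\mathcal K$. This is the form used in [13, Remark 16], and it follows from the usual requirement $Ak=0$. For such $T$, as observed in [13],
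$$q\in\mathcal F(T,\mathcal K),\ \ d\in\mathcal K,\ \ Td\in\mathcal K^*,\ \ Q(d)=0\quad\Longrightarrow\quad\langle q,d\rangle\ge0.\tag{2.1}$$
Indeed, a feasible point $x_0$ gives $\langle q,d\rangle\ge-\langle Tx_0,d\rangle=\langle Td,x_0\rangle\ge0$.

We call $T$ *firmly copositive plus* on $\mathcal K$ if it is copositive on $\mathcal K$ and, for every convex cone $\mathcal C\subset\mathcal K$,
$$\inf_{u\in\mathcal C,\ \|u\|=1}\sigma(Au)>0\quad\Longrightarrow\quad\inf_{u\in\mathcal C,\ \|u\|=1}Q(u)>0.\tag{2.2}$$
Such an operator is copositive plus. To see this, let $k,z\in\mathcal K$ with $Q(k)=0$. Applying (2.2) to the ray through $k$ gives $\langle Ak,z\rangle\le0$. The reverse inequality follows from $Q(k+sz)\ge0$ as $s\downarrow0$.

We use Ky Fan's inequality [9] in the following form. Let $X$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\varphi:X\times X\to\mathbb R$ be lower semicontinuous in the first variable, concave in the second, and zero on the diagonal. Then some $x\in X$ satisfies $\varphi(x,y)\le0$ for all $y\in X$.

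We also need a standard selection lemma.

**Lemma 2.1** *Let $\{u_n\}$ be a sequence of unit vectors.*

*(a) If $u_n\rightharpoonup0$, then some subsequence with the same first term satisfies*
$$\tfrac12\|\alpha\|\le\Big\|\sum\alpha_nu_n\Big\|\le2\|\alpha\|\qquad(\alpha\in\ell_2).\tag{2.3}$$

*(b) Suppose (2.3) holds, and let $P$ be the orthogonal projection onto the closed span $\mathcal U$ of $\{u_n\}$. Then $\|Py\|^2\le4\sum\langle y,u_n\rangle^2$ for all $y$. Every element of $\ell_2$ has the form $(\langle b,u_n\rangle)_n$ with $b\in\mathcal U$.*

*(c) There are always a subsequence and an $L>0$ such that $\max\alpha_n\le L\|\sum\alpha_nu_n\|$ for all finitely supported $\alpha\ge0$.*

**Proof:** For (a), choose the terms inductively with $|\langle u_m,u_n\rangle|\le8^{-n}$ for $m<n$. The Gram matrix then differs from the identity by less than $1/2$ in Hilbert–Schmidt norm.

For (b), the map $\alpha\mapsto\sum\alpha_nu_n$ is an isomorphism onto $\mathcal U$ whose inverse has norm at most $2$. Its adjoint is therefore an isomorphism of $\mathcal U$ onto $\ell_2$ with the same bound.

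For (c), we may assume $u_n\rightharpoonup d$. If $d=0$, use (a). Otherwise we may assume $\langle u_n,d\rangle\ge\|d\|^2/2$ for all $n$, and $L=2/\|d\|$ works. ∎

## 3 An A Priori Estimate

The estimate in question is that, for some $\eta>0$,
$$\max\{Q(u),\ \sigma(-Tu),\ \langle q,u\rangle\}\ge\eta\qquad(u\in\mathcal K,\ \|u\|=1).\tag{3.1}$$
For a thin cone, one proves this by taking a weak limit of a sequence that violates it. In general that limit may be zero, so we work instead with the cone generated by a subsequence.

**Theorem 3.1** *If $T$ is firmly copositive plus on $\mathcal K$ and $q\in\operatorname{int}\mathcal F(T,\mathcal K)$, then (3.1) holds.*

**Proof:** We begin with the usual open mapping argument (cf. Robinson [16]). The sets $\mathcal F_m=\mathcal K^*-T(\mathcal K[m])$ are convex, and they are closed because $\mathcal K[m]$ is weakly compact. They increase, and their union contains an open ball about $q$. By Baire's theorem, some point $q+p_0$ of that ball is interior to some $\mathcal F_m$. Choose $M\ge m$ with $q-p_0\in\mathcal F_M$. By convexity, $\mathcal F_M$ contains a closed ball about $q$, of radius $\delta>0$ say.

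Let $0\ne u\in\mathcal K$ and $p=-\delta u/\|u\|$. Choose $z\in\mathcal K[M]$ with $Tz+q+p\in\mathcal K^*$. Then
$$0\le\langle Tz+q+p,u\rangle=2\langle Au,z\rangle-\langle Tu,z\rangle+\langle q,u\rangle-\delta\|u\|.$$
In terms of the sublinear function $\psi(u)=\max\{\langle q,u\rangle,0\}+M\sigma(-Tu)$, this gives
$$\delta\|u\|\le\psi(u)+2M\sigma(Au)\qquad(u\in\mathcal K).\tag{3.2}$$

Suppose (3.1) fails. Then there are unit vectors $u_n\in\mathcal K$ with $Q(u_n)\to0$ and $\psi(u_n)\to0$. Pass to a subsequence as in Lemma 2.1(c), and then to a further one with $\sum\psi(u_n)\le\delta/(2L)$. Let $\mathcal C$ be the convex cone it generates. For $u=\sum\alpha_nu_n\in\mathcal C$,
$$\psi(u)\le\sum\alpha_n\psi(u_n)\le\tfrac\delta2\|u\|.$$
Hence $\sigma(Au)\ge\delta\|u\|/(4M)$ on $\mathcal C$, by (3.2). Now (2.2) contradicts $Q(u_n)\to0$. ∎

The step from (3.1) to existence is a standard truncation. We include perturbations for use in Sec. 6.

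**Lemma 3.2** *Let $T$ be copositive on $\mathcal K$ and let (3.1) hold. There are $R,\varepsilon>0$ with the following property. If $\|T'-T\|\le\varepsilon$, $\|q'-q\|\le\varepsilon$ and $\langle T'x,x\rangle$ is weak-lsc on $\mathcal K$, then $GLCP(T',\mathcal K,q')$ has a solution of norm less than $R$. If $T'$ is also copositive on $\mathcal K$, then all solutions have norm less than $R$.*

**Proof:** Assume $\eta\le1$ and put $N=\|q\|+1$, $R=8N/\eta$, $\varepsilon=\eta/(4R)$. Then $\|q'\|\le N$ and $\varepsilon+N/R<\eta/4$. Ky Fan's inequality, in the weak topology, gives $x\in\mathcal K[R]$ such that $w=T'x+q'$ satisfies
$$\langle w,x-y\rangle\le0\qquad(y\in\mathcal K[R]).\tag{3.3}$$

Suppose $x=Ru$ with $\|u\|=1$. Write $w=RTu+r$, so that $\|r\|<R\eta/4$ and $\|r-q\|\le\eta/2$. Taking $y=0$ in (3.3) gives $RQ(u)+\langle r,u\rangle\le0$. Hence $Q(u)<\eta/4$ and $\langle q,u\rangle\le\eta/2$. Taking $y=Rk$ with $k\in\mathcal K[1]$ gives
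$$\sigma(-w)\le-\langle w,u\rangle\le\|r\|.$$
So $\sigma(-Tu)\le2\|r\|/R<\eta/2$, and (3.1) is violated.

Thus $\|x\|<R$. For $k\in\mathcal K$ and small $s>0$ we may take $y=x+sk$ in (3.3), which gives $w\in\mathcal K^*$. The choice $y=0$ then gives $\langle w,x\rangle=0$.

Finally, let $T'$ be copositive and let $tu$ be a solution with $\|u\|=1$ and $t\ge R$. The vector $T'u+q'/t$ lies in $\mathcal K^*$, is orthogonal to $u$, and is within $\eta/4$ of $Tu$. So $Q(u)$ and $\sigma(-Tu)$ are at most $\eta/4$. Also $\langle q',u\rangle=-t\langle T'u,u\rangle\le0$, so $\langle q,u\rangle\le\varepsilon$. This again violates (3.1). ∎

## 4 Existence Results for an Arbitrary Cone

**Theorem 4.1** *Let $\mathcal K$ be any closed convex cone in $\mathcal H$. Suppose that*

*(i) $T$ is firmly copositive plus on $\mathcal K$,*

*(ii) $Q$ is weak-lsc on $\mathcal K$.*

*Then for every $q\in\operatorname{int}\mathcal F(T,\mathcal K)$ the solution set of $GLCP(T,\mathcal K,q)$ is nonempty and weakly compact.*

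**Proof:** By Theorem 3.1 and Lemma 3.2, the solution set is nonempty and bounded. It equals
$$\{x\in\mathcal K:Tx+q\in\mathcal K^*,\ Q(x)+\langle q,x\rangle\le0\},$$
which is weakly sequentially closed by (ii). Hence it is weakly compact. ∎

In several important cases, (i) reduces to the ordinary copositive plus condition.

**Theorem 4.2** *Let $T$ be copositive plus on $\mathcal K$ and let $Q$ be weak-lsc on $\mathcal K$. Then $T$ is firmly copositive plus in each of the following cases:*

*(a) $\mathcal K$ is thin or, more generally, contains no weakly null sequence of unit vectors along which $Q\to0$;*

*(b) $Q$ is weak-lsc on the closed span of $\mathcal K$;*

*(c) $\mathcal K$ has nonempty interior.*

**Proof:** Suppose (2.2) fails. Then $\sigma(Au)\ge c\|u\|$ on a convex cone $\mathcal C\subset\mathcal K$, with $c>0$, and there are unit vectors $u_n\in\mathcal C$ with $Q(u_n)\to0$. We may take $\mathcal C$ closed and $u_n\rightharpoonup d\in\mathcal C$. Then $Q(d)=0$, so $c\|d\|\le\sigma(Ad)=0$. Thus $u_n\rightharpoonup0$, which settles (a).

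In case (b), choose $k_n\in\mathcal K[1]$ with $\langle Au_n,k_n\rangle\ge c$. We may assume $k_n\rightharpoonup k$. For $s>0$ the vectors $u_n-s(k_n-k)$ are weakly null, while
$$\limsup Q\big(u_n-s(k_n-k)\big)\le-2sc+4s^2\|A\|.$$
The right side is negative for small $s$, contradicting (b).

In case (c), let $k_0\in\operatorname{int}\mathcal K$ and let $h_n\rightharpoonup h$ in $\mathcal H$. For a small fixed $s>0$, every $k_0+sh_n$ lies in $\mathcal K$. Expanding $Q(k_0+sh_n)$ shows that $\liminf Q(h_n)\ge Q(h)$. So (b) applies. ∎

**Remarks on the Hypotheses of Theorem 4.1**

(1) By Theorem 4.2(a), conditions (G1)–(G3) imply (i) and (ii). By Theorem 6.1 below, feasibility and (G4) then imply $q\in\operatorname{int}\mathcal F(T,\mathcal K)$. Thus Theorem 4.1 contains [13, Theorem 4.1].

(2) If $T$ is the sum of a monotone operator and a compact operator, then $Q$ is weak-lsc on $\mathcal H$. Theorem 4.1 applies on every closed convex cone on which such a $T$ is copositive plus.

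(3) On general cones, feasibility and (G4) cannot replace interiority, even when $T$ is a projection of rank two [13, Example 1].

Without firmness and interiority, an approximate form of Lemke's theorem remains.

**Theorem 4.3** *Let $T$ be copositive plus on $\mathcal K$ and let $Q$ be weak-lsc on $\mathcal K$. If $GLCP(T,\mathcal K,q)$ is feasible, then $GLCP(T,\mathcal K,q')$ is solvable for some $q'$ arbitrarily close to $q$.*

**Proof:** The operator $T+I/n$ satisfies (3.1) with $\eta=1/n$. By Lemma 3.2, $GLCP(T+I/n,\mathcal K,q)$ has a solution $x_n$. Put $y_n=x_n/n$. Then $x_n$ solves $GLCP(T,\mathcal K,q+y_n)$, and
$$nQ(y_n)+\|y_n\|^2+\langle q,y_n\rangle=0,\qquad Ty_n+(y_n+q)/n\in\mathcal K^*.$$
Hence $\|y_n\|\le\|q\|$ and $Q(y_n)\to0$. Along a subsequence, $y_n\rightharpoonup d\in\mathcal K$ with $Q(d)=0$ and $Td\in\mathcal K^*$. By (2.1), $\limsup\|y_n\|^2\le-\langle q,d\rangle\le0$ along this subsequence. ∎

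## 5 Examples

In this section $D=\operatorname{diag}(1/n)$ acts on $\ell_2$, the $e_n$ are the coordinate vectors, and absolute values are taken coordinatewise.

**Example 1.** The word "firmly" cannot be removed from Theorem 4.1. Take
$$\mathcal H=\ell_2\times\ell_2,\qquad\mathcal K=\ell_2^+\times\ell_2^+,\qquad T(x,y)=(Dx+y,\ x+y).$$
Then $Q(x,y)=\sum(x_n^2/n+2x_ny_n+y_n^2)$ is positive on $\mathcal K\setminus\{0\}$, and it is weak-lsc on $\mathcal K$ by Fatou's lemma. So (G1), (G2) and (G4) hold. The point $(0,|q_1|+|q_2|)$ is feasible for $q=(q_1,q_2)$, so $\mathcal F(T,\mathcal K)=\mathcal H$.

Now let $q=((-1/n)_n,0)$. A solution satisfies $y_n(x_n+y_n)=0$, so $y=0$. Feasibility then forces $x_n\ge1$ for all $n$, which is impossible in $\ell_2$.

**Example 2.** Theorem 4.1 goes beyond all three cases of Theorem 4.2. In $\mathcal H=\mathbb R\times\ell_2\times\ell_2\times\ell_2$, let
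$$\mathcal K=\Big\{(t,y,u,v):y,u,v\ge0,\ \sum y_n\le t\Big\},\qquad T(t,y,u,v)=(t,\ u,\ Du+v,\ v-u).$$
Here $Q=t^2+\langle y,u\rangle+\langle Du,u\rangle+\|v\|^2$ is nonnegative and weak-lsc on $\mathcal K$. The vectors $(0,0,e_n,0)$ rule out case (a). The vectors $(0,e_n,-e_n,0)$ rule out case (b), and hence case (c).

To verify (2.2), note that for $x=(t,y,u,v)\in\mathcal K$,
$$\sigma(Ax)\le\|u\|_\infty+\chi(x),\qquad\chi(x):=2t+\|Du\|+\|v\|\le4\sqrt{Q(x)}.$$
Suppose a convex cone $\mathcal C\subset\mathcal K$ contains unit vectors along which $Q\to0$. Their $u$-components tend to zero coordinatewise. So we can choose $N$ of these vectors with $\chi\le1/N$, and pairwise disjoint finite sets of indices, such that each $u$-component is at most $1/N$ outside its own set. Their sum $x\in\mathcal C$ has $\sigma(Ax)\le3$. Since all coordinates are nonnegative, $\|x\|\ge\sqrt N$. As $N$ is arbitrary, (2.2) holds.

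For $q=(q_0,q_1,q_2,q_3)$, the point $(|q_0|+\|q_1\|,0,0,|q_2|+|q_3|)$ is feasible. Hence the solution set is nonempty and weakly compact for every $q$.

## 6 A Perturbation Theorem

Stability of the classical problem was studied by Doverspike [6]. For cones in finite dimensions, see [13, Theorem 6.1] and Facchinei and Pang [8]; a related existence theory is given by Gowda and Pang [12]. The following result holds in any Hilbert space.

**Theorem 6.1** *Let $T$ be firmly copositive plus on $\mathcal K$ and let $Q$ be weak-lsc on $\mathcal K$. The following are equivalent:*

*(a) $q\in\operatorname{int}\mathcal F(T,\mathcal K)$.*

*(b) The estimate (3.1) holds.*

*(c) There are $R,\varepsilon>0$ such that $GLCP(T',\mathcal K,q')$ has a solution in $\mathcal K[R]$ whenever $\|T'-T\|\le\varepsilon$, $\|q'-q\|\le\varepsilon$ and $\langle T'x,x\rangle$ is weak-lsc on $\mathcal K$.*

*If $\mathcal K$ is thin, they are also equivalent to:*

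*(d) $GLCP(T,\mathcal K,q)$ is feasible and (G4) holds.*

**Proof:** (a)⟹(b) is Theorem 3.1, and (b)⟹(c) is Lemma 3.2. For (c)⟹(a), take $T'=T$. Clearly (a) and (b) give (d).

(d)⟹(b): If (3.1) fails, there are unit vectors $u_n\in\mathcal K$ with $Q(u_n)\to0$, $\sigma(-Tu_n)\to0$ and $\limsup\langle q,u_n\rangle\le0$. A subsequence converges weakly to some $d\in\mathcal K$, and $d\ne0$ by thinness. We get $Q(d)=0$, $Td\in\mathcal K^*$ and $\langle q,d\rangle\le0$. By (2.1), $\langle q,d\rangle=0$, contrary to (G4). ∎

## 7 A Characterization of the Hypotheses

Call $(T_0,\mathcal K_0)$ *subordinate* to $(T,\mathcal K)$ if $\mathcal K_0\subset\mathcal K$ is a closed convex cone and $T_0$ is a bounded operator with $T_0+T_0^*=T+T^*$. Hypotheses (G1)–(G3) pass to subordinate pairs. The next theorem identifies the weakest hypothesis of this kind under which interior feasibility implies solvability.

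**Theorem 7.1** *Suppose that $\dim\operatorname{Span}\mathcal K\ge3$, or that $T$ is copositive on $\mathcal K$. The following are equivalent:*

*(a) $T$ is firmly copositive plus on $\mathcal K$ and $Q$ is weak-lsc on $\mathcal K$.*

*(b) For every subordinate pair and every $q\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$, the solution set of $GLCP(T_0,\mathcal K_0,q)$ is nonempty and weakly compact.*

*(c) For every subordinate pair and every $q\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$, the problem $GLCP(T_0,\mathcal K_0,q)$ is solvable.*

The proof uses a curve in $\ell_2$ that joins successive coordinate vectors by quarter circles. For $j\ge1$ and $s\in I_j=[(j-1)\pi/2,\ j\pi/2]$, put $\phi=s-(j-1)\pi/2$. Define $w(s)$ by
$$w_j(s)=\cos\phi,\qquad w_{j+1}(s)=\sin\phi,$$
with all other coordinates zero. With $w(\infty)=0$, the curve is weakly continuous on the compact interval $[0,\infty]$.

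**Lemma 7.2** *Let $\mu$ be a Borel probability measure on $[0,\infty]$. Put $y=\int w\,d\mu$, $h(s)=\langle w(s),y\rangle$ and $\rho=\max h$.*

*(a) We have $\|y\|^2\le\rho\le1$ and $\rho-\|y\|^2\ge(1-\rho)(5\rho-4)/3$.*

*(b) If the least point of $\operatorname{supp}\mu$ is finite, the right derivative of $h$ there is nonnegative. If the greatest point lies in $(0,\infty)$, the left derivative of $h$ there is nonpositive.*

**Proof:** (a) The first assertion follows from $\|y\|^2=\int h\,d\mu$ and $\|y\|\le1$.

The maximum of $h$ on $I_j$ is $(y_j^2+y_{j+1}^2)^{1/2}$. Choose $j$ for which this equals $\rho$, and set $y_0=0$, $I_0=\emptyset$. By maximality, $y_{j-1}\le y_{j+1}$ and $y_{j+2}\le y_j$. Each $w(s)$ has at most one nonzero coordinate of each parity. By convexity of the unit disc, therefore,
$$1\ge(y_j+y_{j+2})^2+(y_{j-1}+y_{j+1})^2\ge\rho^2+3(y_{j-1}^2+y_{j+2}^2).$$

Let $J=I_{j-1}\cup I_j\cup I_{j+1}$. The coordinates $w_j,w_{j+1}$ vanish off $J$, so $\rho\le\mu(J)$. The coordinates with index outside $\{j-1,\dots,j+2\}$ vanish on $J$, so the corresponding part of $y$ has norm at most $1-\rho$. Thus
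$$\|y\|^2\le\rho^2+\tfrac13(1-\rho^2)+(1-\rho)^2,$$
which rearranges to the second assertion.

(b) On $I_j$ the tangent $w'(s)$ has coordinates $-\sin\phi$ and $\cos\phi$ in positions $j$ and $j+1$. For $s'\in I_j$ we have $\langle w'(s),w(s')\rangle=\sin(s'-s)$. This inner product is nonnegative when $s'$ lies beyond $I_j$, and nonpositive when $s'$ lies before $I_j$. Integrate with respect to $\mu$, using the appropriate one-sided tangent. ∎

**Proof of Theorem 7.1:** (a)⟹(b): Passing to a subordinate pair leaves $A$ and $Q$ unchanged and can only decrease $\sigma$. So (a) is inherited, and Theorem 4.1 applies.

(b)⟹(c): Immediate.

(c)⟹(a): We proceed in three steps. In each we assume that the stated property fails and construct a counterexample to (c).

**Step 1: $T$ is copositive.** We may assume $\dim\operatorname{Span}\mathcal K\ge3$. Suppose $Q(k)<0$ for some $k\in\mathcal K$. Choose independent $k_1,k_2,k_3\in\mathcal K$ so close to $k$ that $\langle Ak_i,k_j\rangle<0$ for all $i,j$. Let $\mathcal K_0$ be the cone they generate, and choose $f_i$ with $\langle f_i,k_j\rangle=\delta_{ij}$. Put
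$$T_0=A+\lambda(f_2\otimes f_1-f_1\otimes f_2),\qquad m_{ij}=\langle T_0k_j,k_i\rangle,$$
with $\lambda>0$ chosen so that $m_{21}=1$. All the other $m_{ij}$ are negative.

For $q=\sum q_if_i$ and $x=\sum\xi_jk_j$, the problem becomes
$$\xi_i\ge0,\qquad\omega_i:=q_i+\sum_jm_{ij}\xi_j\ge0,\qquad\xi_i\omega_i=0\qquad(i=1,2,3).$$
Take $q_2=-1$ and $q_3=1-2m_{31}$. The set $\{\xi\ge0:\omega_3\ge0\}$ is bounded, so we can choose $q_1$ with $\omega_1>0$ on it. At $\xi=(2,0,0)$ all three $\omega_i$ are positive, so $q\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$. But a solution would have $\omega_1>0$, hence $\xi_1=0$, hence $\omega_2\le-1$. This is impossible.

**Step 2: $Q$ is weak-lsc on $\mathcal K$.** Suppose $x_n\rightharpoonup x$ in $\mathcal K$ and $\lim Q(x_n)<Q(x)$. The vectors $e_n=(x_n-x)/3$ are weakly null, and $Q(e_n)$ has a negative limit. After scaling $x$ and the $x_n$, this limit is $-1$. Then $\kappa:=Q(x)\ge9$, by copositivity. Put
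$$\varepsilon=\frac1{1000\kappa},\qquad\eta=\frac{\varepsilon}{1000}.$$

Select a subsequence $e_0,e_1,\dots$ such that $x,e_0,e_1,\dots$ satisfy (2.3) after normalization, and
$$|\langle Ax,e_j\rangle|\le\tfrac14\eta5^{-j},\qquad|\langle Ae_i,e_j\rangle+\delta_{ij}|\le\tfrac14\eta5^{-j}\qquad(0\le i\le j).$$
Let $d=\lambda e_0$, with $\lambda\in(0,1]$ so small that $|Q(d)|\le\eta/4$. By Lemma 2.1(b) there are $f,g$, orthogonal to $e_j$ for all $j\ge1$, with
$$\langle f,x\rangle=\langle g,d\rangle=1,\qquad\langle f,d\rangle=\langle g,x\rangle=0.$$

For $s\in[0,\infty]$ define
$$\tau(s)=1-\exp(-s),\qquad c(s)=x+\tau(s)d+\sum_{j\ge1}w_j(s)e_j.$$
Since $1+\sqrt2<3$, each $c(s)$ is a convex combination of $x$ and the $x_n$, and so lies in $\mathcal K$. The curve $c$ is bounded and weakly continuous. Its barycenters $k=\int c\,d\mu$, taken over probability measures $\mu$, therefore form a weakly compact convex subset of $\mathcal K$. On this set $\langle f,k\rangle=1$, so the cone $\mathcal K_0$ that it generates is closed. Put
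$$T_0=A+\varepsilon(\kappa-0.9)(f\otimes g-g\otimes f),\qquad q=\varepsilon g-f.$$

Fix a barycenter $k=x+\bar\tau d+\sum y_je_j$, where $\bar\tau=\int\tau\,d\mu$ and $y,h,\rho$ are as in Lemma 7.2. Since $\bar\tau+\sum y_j\le3$, our choices give
$$|\langle Ak,x\rangle-\kappa|\le\eta,\qquad|\langle Ak,d\rangle|\le\eta,\qquad|\langle Ak,e_j\rangle+y_j|\le\eta5^{-j}\quad(j\ge1).$$
Consequently
$$\langle Ak,c(s)\rangle=\langle Ak,x\rangle+\tau(s)\langle Ak,d\rangle-h(s)+r(s),\tag{7.1}$$
where $r(s)=\sum_jw_j(s)(\langle Ak,e_j\rangle+y_j)$. As $\exp(\pi/2)<5$, we have $\tau'\ge5^{-j}$ on $I_j$. So, with one-sided derivatives at the endpoints of the arcs,
$$|r|\le\eta,\qquad|r'|\le2\eta\tau'.\tag{7.2}$$
In particular, $\langle T_0k,c(s)\rangle\ge\kappa-1-3\eta-\varepsilon\kappa\ge1$ for all $s$. A large multiple of $k$ is thus feasible for any given constant term. Hence $\mathcal F(T_0,\mathcal K_0)=\mathcal H$.

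Suppose $tk$ solves $GLCP(T_0,\mathcal K_0,q)$. Then $t>0$, because $\langle q,c(0)\rangle=-1$. The continuous function $s\mapsto\langle T_0k+q/t,c(s)\rangle$ is nonnegative and has $\mu$-integral zero. By (7.1), it differs by a constant from $E-h$, where
$$E=\theta\tau+r,\qquad\theta=\langle Ak,d\rangle+\varepsilon(1/t-\kappa+0.9).$$
Therefore
$$h-E\ \text{ attains its maximum at every point of }\operatorname{supp}\mu.\tag{7.3}$$

Put $v=\|y\|^2\in[0,1]$. Integrating (7.1) gives $|Q(k)-(\kappa-v)|\le3\eta$. Complementarity gives $Q(k)=(1-\varepsilon\bar\tau)/t$, so
$$0\le1/t-Q(k)\le2\varepsilon(\kappa+1)\le0.003.$$
It follows that
$$|\theta/\varepsilon-(0.9-v)|\le0.005.\tag{7.4}$$
In particular $|E|\le\varepsilon$. By (7.3), $h\ge\rho-2\varepsilon$ on $\operatorname{supp}\mu$, so $\rho-v\le2\varepsilon<1/80$. On $[0.85,0.95]$ the function $(1-\rho)(5\rho-4)/3$ is at least $1/80$. Lemma 7.2(a) thus leaves two cases.

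If $\rho>0.95$, then $v>0.94$, and $\theta<-2\eta$ by (7.4). So $E'<0$ by (7.2). Since $y\ne0$, the least point of $\operatorname{supp}\mu$ is finite. By Lemma 7.2(b), $h-E$ has a positive right derivative there. This contradicts (7.3).

If $\rho<0.85$, then $v<0.85$ and $\theta>2\eta$, so $E'>0$. Hence $(h-E)(0)>(h-E)(\infty)$, and the greatest point of $\operatorname{supp}\mu$ is finite. It is not $0$, since that would give $v=1$. By Lemma 7.2(b), $h-E$ has a negative left derivative there. This again contradicts (7.3).

The problem therefore has no solution, and (c) fails.

**Step 3: (2.2) holds.** Suppose not. Then $\sigma(Au)\ge\gamma\|u\|$ on a closed convex cone $\mathcal C\subset\mathcal K$, with $\gamma>0$, and there are unit vectors $u_n\in\mathcal C$ with $Q(u_n)\to0$ and $u_n\rightharpoonup d\in\mathcal C$. By Steps 1 and 2, $Q(d)=0$.

*Case $d\ne0$.* Normalize $d$ and choose $z\in\mathcal K$ with $\langle Ad,z\rangle>0$. The vectors $d,z$ are independent, because $\langle Ad,d\rangle=0$. Let $\mathcal K_0$ be the cone they generate, and put
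$$T_0=A+d\otimes Ad-Ad\otimes d.$$
Then $T_0d=0$. Choose $q$ with $\langle q,d\rangle=-1$ and $\langle q,z\rangle=1$. For $x=sd+tz\in\mathcal K_0$,
$$\langle T_0x+q,d\rangle=2t\langle Ad,z\rangle-1,\qquad\langle T_0x+q,z\rangle=tQ(z)+1.$$
Both are positive for large $t$, so $q\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$. The second is always positive, so a solution must have $t=0$. But then the first is negative.

*Case $d=0$.* Fix a unit vector $e\in\mathcal K$ and put $\eta=\min\{1/3,\gamma/28\}$. Pass to a subsequence satisfying (2.3) and
$$|\langle e,u_n\rangle|,\ \ |\langle Ae,u_n\rangle|,\ \ |\langle Au_m,u_n\rangle|\ \le\ \eta8^{-n}\qquad(m\le n).$$
With $P$ and $\mathcal U$ as in Lemma 2.1(b), we obtain
$$\|Pe\|\le\eta,\qquad\|PAe\|\le\eta,\qquad\|PAu_n\|\le2\eta\sqrt{n+1}\,8^{-n}\le2\eta4^{-n}.\tag{7.5}$$

Put $f=e-Pe$ and $\mathcal D=e+\frac14\mathcal K[1]$. Every $y\in\mathcal D$ has $\langle f,y\rangle\ge5/8$ and $\|y\|\le5/4$. So the cone $\mathcal Z$ generated by the weakly compact convex set $\mathcal D$ is closed, and
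$$\langle f,z\rangle\ge\tfrac12\|z\|\qquad(z\in\mathcal Z).\tag{7.6}$$
Let $\mathcal C_0=\{\sum\alpha_nu_n:\alpha\in\ell_2^+\}$, a closed subcone of $\mathcal C$, and let $\mathcal K_0=\mathcal C_0+\mathcal Z\subset\mathcal K$. Since $f\perp\mathcal U$, (7.6) bounds the $\mathcal Z$-components of any convergent sequence in $\mathcal K_0$. Taking weak limits shows that $\mathcal K_0$ is closed.

Choose $b,g\in\mathcal U$ with $\langle b,u_n\rangle=4\eta4^{-n}$ and $\langle g,u_n\rangle=2^{-n}$. Put
$$T_0=A+(PA-AP)+(f\otimes b-b\otimes f).$$
Its symmetric part is $A$, and $T_0u=PAu+\langle b,u\rangle f$ for $u\in\mathcal U$. By (7.5) and (7.6), $T_0u_n\in\mathcal Z^*$ and $\|T_0u_n\|\le6\eta4^{-n}$. With (2.3), this gives
$$T_0(\mathcal C_0)\subset\mathcal Z^*,\qquad\|T_0u\|\le4\eta\|u\|\quad(u\in\mathcal U).\tag{7.7}$$

We claim that $f\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$. Given $u\in\mathcal C_0$, choose $k\in\mathcal K[1]$ with $\langle Au,k\rangle\ge\gamma\|u\|$. For $y=e+k/4\in\mathcal D$,
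$$\langle T_0y,u\rangle=2\langle Au,y\rangle-\langle T_0u,y\rangle\ge\Big(\frac\gamma2-2\eta-5\eta\Big)\|u\|\ge\frac\gamma4\|u\|.\tag{7.8}$$
Let $\|p\|\le\gamma/4$. The weakly compact convex set $T_0(\mathcal D)+p$ must meet $\mathcal C_0^*$. Otherwise separation would give $u\in\mathcal C_0$ with $\langle T_0y+p,u\rangle<0$ for all $y\in\mathcal D$, contrary to (7.8). So choose $y\in\mathcal D$ with $T_0y+p\in\mathcal C_0^*$.

Fix $t>0$ with $t(5\|T_0\|+\gamma)\le2$. Then $f+t(T_0y+p)$ lies in $\mathcal C_0^*$, and by (7.6) it also lies in $\mathcal Z^*$. Hence $f+tp\in\mathcal F(T_0,\mathcal K_0)$. Since $t$ does not depend on $p$, the claim follows.

Now take $q=f-\theta g$, with $\theta>0$ so small that $q\in\operatorname{int}\mathcal F(T_0,\mathcal K_0)$ and $\theta\|g\|<1/2$. Suppose $x=u+z$ is a solution, with $u\in\mathcal C_0$ and $z\in\mathcal Z$. The vector $T_0x+q\in\mathcal K_0^*$ is then orthogonal to both $u$ and $z$. By (7.6) and (7.7),
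$$0=\langle T_0u,z\rangle+Q(z)+\langle q,z\rangle\ge(\tfrac12-\theta\|g\|)\|z\|,$$
so $z=0$. But then, by (7.5),
$$\langle T_0x+q,u_n\rangle=\langle u,PAu_n\rangle-\theta2^{-n}\le2\eta4^{-n}\|u\|-\theta2^{-n}.$$
This is negative for large $n$, so $x$ is not feasible. The contradiction completes the proof. ∎

## 8 Concluding Remarks and Open Problems

(4) Theorem 7.1 concerns the whole family of subordinate problems. An individual problem may be solvable without (a). Some restriction on the dimension is also needed: $T=-1$ on $\mathcal K=\mathbb R_+\subset\mathbb R$ satisfies (c) but is not copositive.

**Problem 1:** For which cones does condition (c), with $\mathcal K_0=\mathcal K$ only, already imply (a)?

(5) Ernst and Théra [7] showed that a linear variational inequality in Hilbert space is solvable on every nonempty bounded closed convex set, for every constant term, exactly when the operator is pseudomonotone in the sense of Brézis. Step 2 is a converse in the same spirit. Here the counterexample must be found inside a prescribed cone, while the skew part of the operator may be changed.

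(6) Theorem 4.1 holds for a reflexive Banach space $\mathcal X$, a bounded linear $T:\mathcal X\to\mathcal X^*$ and $q\in\mathcal X^*$, with brackets denoting the duality pairing. Only two points of the proof change. In Theorem 3.1, use the Hahn–Banach theorem to choose $p$ with $\|p\|=\delta$ and $\langle p,u\rangle=-\delta\|u\|$. In Lemma 2.1(c), use a functional positive at $d$ when $d\neq0$. When $d=0$, use the theorem of Bessaga and Pełczyński [3] that a normalized weakly null sequence has a basic subsequence, whose coefficient functionals are then uniformly bounded. Our proof of the converse uses the Hilbert structure.

**Problem 2:** Does Theorem 7.1 hold in every reflexive Banach space?

## References

[1] S. Adly, D. Goeleven and M. Théra, "Recession mappings and noncoercive variational inequalities", *Nonlinear Analysis* 26 (1996) 1573–1603.

[2] C. Baiocchi, F. Gastaldi and F. Tomarelli, "Some existence results on noncoercive variational inequalities", *Annali della Scuola Normale Superiore di Pisa* (4) 13 (1986) 617–659.

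[3] C. Bessaga and A. Pełczyński, "On bases and unconditional convergence of series in Banach spaces", *Studia Mathematica* 17 (1958) 151–164.

[4] J.M. Borwein, "Generalized linear complementarity problems treated without fixed-point theory", *Journal of Optimization Theory and Applications* 43 (1984) 343–356.

[5] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications", *Israel Journal of Mathematics* 23 (1976) 165–186.

[6] R. Doverspike, "Some perturbation results for the linear complementarity problem", *Mathematical Programming* 23 (1982) 181–192.

[7] E. Ernst and M. Théra, "A converse to the Lions–Stampacchia theorem", *ESAIM: Control, Optimisation and Calculus of Variations* 15 (2009) 810–817.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[9] K. Fan, "A minimax inequality and applications", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 103–113.

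[10] D. Goeleven, "On the solvability of noncoercive linear variational inequalities in separable Hilbert spaces", *Journal of Optimization Theory and Applications* 79 (1993) 493–511.

[11] M.S. Gowda, "Complementarity problems over locally compact cones", *SIAM Journal on Control and Optimization* 27 (1989) 836–841.

[12] M.S. Gowda and J.-S. Pang, "The basic theorem of complementarity revisited", *Mathematical Programming* 58 (1993) 161–177.

[13] M.S. Gowda and T.I. Seidman, "Generalized linear complementarity problems", *Mathematical Programming* 46 (1990) 329–340.

[14] C.E. Lemke, "On complementary pivot theory", in: G.B. Dantzig and A.F. Veinott, Jr., eds., *Mathematics of the Decision Sciences, Part I* (American Mathematical Society, Providence, 1968).

[15] L. McLinden, "Stable monotone variational inequalities", *Mathematical Programming* 48 (1990) 303–338.

[16] S.M. Robinson, "Regularity and stability for convex multivalued functions", *Mathematics of Operations Research* 1 (1976) 130–143.
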